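\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{On the Dimension of the Infinite-Volume Gibbs Measures of Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arguin showed that a random probability measure on a Hilbert space that obeys the Ghirlanda-Guerra identities is singular on finite-dimensional balls. We determine how far this singularity goes. Under the full identities, almost surely all finite-dimensional marginals of the measure, in every basis, have Hausdorff dimension zero. The measure itself has dimension zero or infinity according to an integral test, and in the second case any finite number of independent cavity fields have a joint density. For the limiting Gibbs measure of a generic mixed $p$-spin model on the hypercube, we prove that the heaviest ball of radius $r$ has mass $r^{4k+o(1)}$ for some integer $k\geq0$. This measure is pure point if $k=0$ and has infinite dimension otherwise. Every $k\geq 1$ is realized by a model in a large external field.
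\end{abstract}

\section{The Singularity of the Gibbs Measure}
A mixed $p$-spin model is given by an external field $h\geq0$ and a {\it mixture}
$$\xi(q)=\sum_{p\geq2}c_p\,q^p\ ,\qquad c_p\geq 0,\qquad 0<\sum_p2^pc_p<\infty\ .$$
Its Hamiltonian is the centered Gaussian field on $\{-1,1\}^N$ with covariance $N\xi(\frac1N\sum_i\sigma_i\sigma_i')$, and its Gibbs measure is
\begin{equation}
\mu_N(\sigma)\ \propto\ \exp\Big(H_N(\sigma)+h\sum_i\sigma_i\Big)\ .
\label{eqn:gibbs}
\end{equation}
The temperature is absorbed in $\xi$ and $h$. We call the mixture {\it generic} when $c_p>0$ for all $p\geq 2$.

Arguin \cite{Arguin} identified the limit points of \eqref{eqn:gibbs} with elements of the space $\mathcal M$ of random probability measures on the unit ball of a separable Hilbert space $\hilbert$, taken up to isometry. Convergence in $\mathcal M$ is convergence in law of the overlaps of sampled replicas. Building on an argument of Parisi and Talagrand \cite{PT}, he deduced from the Ghirlanda-Guerra identities that the limit $\mu$, restricted to a finite-dimensional ball, is singular with respect to Lebesgue measure. He asked whether limiting Gibbs measures can have a continuous part, and suggested that the identities might force $\mu$ to be pure point.

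Much is now known about $\mu$. Arguin and Chatterjee \cite{ArgCha} proved that the support of a stochastically stable measure is a single vector or spans an infinite-dimensional space. Panchenko \cite{Pultra,Pbook} proved that a solution of the identities is ultrametric, hence a Ruelle Probability Cascade. He also showed that it is pure point exactly when the law $\zeta$ of the overlap has an atom at the top $q_*$ of its support. For a generic model $\zeta$ is the Parisi measure, and such an atom is the usual expectation. In zero field it is prediction (P3) of Auffinger and Chen \cite{AC}, who verified it for the SK model near the critical temperature. Lopatto \cite{Lopatto} has since done so throughout the low-temperature phase of that model. These results do not tell how singular $\mu$ is when the atom is missing, nor which degrees of singularity a Hamiltonian can produce.

This paper answers both questions. We first show that singularity holds in a much stronger form. For every solution of the identities, almost surely, the images of $\mu$ under {\it all} Hilbert-Schmidt operators have Hausdorff dimension zero (Theorem \ref{thm:marginals}). This covers the finite-dimensional marginals in any basis, even one chosen after seeing $\mu$, and it is not a consequence of ultrametricity alone. The conclusion does not extend to $\mu$ itself. Its dimension is zero or infinity according to whether $\int\log\frac1{q_*-q}\,\zeta(dq)$ diverges or converges. In the second case the joint law of the cavity fields at fixed disorder is absolutely continuous (Theorem \ref{thm:zeroinf}).

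We then find all the edge behaviors that occur on the hypercube. For every mixture and every field, the Parisi measure satisfies
\begin{equation}
\zeta([q_*-\eps,q_*])\sim c\,\eps^{2k}\qquad(\eps\to0)
\label{eqn:edge}
\end{equation}
for some $c>0$ and some {\it integer} $k\geq0$ (Theorem \ref{thm:even}). Conversely, each $k\geq1$ occurs for a generic mixture in a large field (Theorem \ref{thm:examples}). We make no claim about which $k\geq 1$ occur in zero field. It follows that, as the generic mixture and the field vary, the exponent
$$\lim_{r\to0}\frac{\log\sup_z\mu(B(z,r))}{\log r}$$
takes exactly the values $0,4,8,12,\dots$, and that $\mu$ charges no set of finite dimension when the exponent is positive (Corollary \ref{cor:main}). So even for limits of \eqref{eqn:gibbs}, singularity cannot be improved to any bound on the dimension of $\mu$.

The two parts rest on different mechanisms. The marginals are small because a typical vector belongs infinitely often to a cluster that breaks at once into pieces far lighter than itself. These pieces leave in orthogonal directions, and a Hilbert-Schmidt operator can separate only a few of them. That orthogonality can make all finite-rank maps lose dimension was discovered by Hunt and Kaloshin \cite{HK} on deterministic examples. The exponent in \eqref{eqn:edge} is governed by the order of contact of two curves at $q_*$. Quasi-analyticity makes this order finite, and optimality of $\zeta$ on the two sides of $q_*$ makes it even.

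Section \ref{section gg} treats arbitrary solutions of the identities. Section \ref{section parisi} contains the classification \eqref{eqn:edge}, the examples, and the consequences for the limit of \eqref{eqn:gibbs}.

\section{Dimension and the Ghirlanda-Guerra Identities}
\label{section gg}
\subsection{Definitions}
Let $\mu\in\mathcal M$. Given $\mu$, let $v,v^1,v^2,\dots$ be independent vectors of law $\mu$, and write $q_{ab}=v^a\cdot v^b$. We denote by $\prob$ the joint law of $\mu$ and the vectors, by $\zeta$ the law of $q_{12}$, and by $q_*$ the maximum of $\supp\zeta$. Throughout this section $\mu$ satisfies the full {\it Ghirlanda-Guerra identities}: for all $s\geq 2$,
\begin{equation}
\prob\big(q_{1,s+1}\in\cdot\ \big|\ q_{ab},\ a<b\leq s\big)=\frac1s\Big(\zeta+\sum_{b=2}^s\delta_{q_{1b}}\Big)\ .
\label{eqn:gg}
\end{equation}

\begin{thm}[Panchenko \cite{Pultra}, {\cite[Chapter 2]{Pbook}}]
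The measure $\zeta$ is carried by $[0,1]$. Almost surely, all $y,y',y''\in\supp\mu$ satisfy $\|y\|^2=q_*$ and $y\cdot y'\geq\min\{y\cdot y'',y'\cdot y''\}$. Moreover $\mu$ is a.s. pure point if $\zeta(\{q_*\})>0$, and a.s. has no atoms otherwise.
\end{thm}

In particular the closed balls $B(y,r)$, $y\in\supp\mu$, partition the support into the classes of the relation $y\cdot y'\geq q_*-r^2/2$. We set
$$\eps(r):=\zeta([q_*-r^2/2,q_*])\ ,\qquad \pi_v:=\mu\{y:\ v\cdot y\in\cdot\,\}\ .$$
We use three standard consequences of \eqref{eqn:gg}. See \cite{BM} and \cite[Chapters 3 and 4]{Pitman} for the urn schemes, and \cite{Pitman99} for their appearance in the Bolthausen-Sznitman coalescent.

\begin{enumerate}
\item[(U1)] The overlaps $Y_i:=v\cdot v^i$ form a P\'olya sequence. Their law is obtained from iid variables $Z_1,Z_2,\dots$ of law $\zeta$ as follows. At step $i$, with probability $1/i$ one takes the first unused $Z_l$. Otherwise one repeats a uniformly chosen earlier term.
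\item[(U2)] Consequently $\pi_v$ has the law of $\sum_lp_l\delta_{Z_l}$, where $p_l=U_1\cdots U_{l-1}(1-U_l)$ and the $U_l$ are iid uniform on $[0,1]$ and independent of $Z$.
\item[(U3)] If $\eps=\eps(r)\in(0,1)$, then $v^{s+1}$ joins a ball of radius $r$ containing $m\geq1$ of $v^1,\dots,v^s$ with probability $(m-1+\eps)/s$. The masses of these balls are therefore Poisson-Dirichlet of parameter $1-\eps$. They have the law of the normalized points of a Poisson process of intensity $\eps w^{\eps-2}dw$ on $(0,\infty)$.
\end{enumerate}

\begin{df}
A probability measure on a separable metric space is {\rm zero-dimensional} if it is carried by a set of Hausdorff dimension $0$. It is {\rm infinite-dimensional} if it vanishes on every set of finite Hausdorff dimension.
\end{df}
To prove that a measure is zero-dimensional it suffices to find, for every $s>0$, sets $E_i$ with $\sum_i(\diam E_i)^s<\infty$ that cover almost every point infinitely often.

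\subsection{The Marginals}
The next lemma says that $v$ repeatedly leaves the tree spanned by $v^1,\dots,v^n$ at an existing branch point, along a branch whose mass is much smaller than $1/n$.

\begin{lem}
\label{lem:branch}
Suppose $\zeta(\{q_*\})=0$. Almost surely, for every $\alpha\in\N$ there are infinitely many $n$ for which some $a<b\leq n$ satisfy
$$v\cdot v^a=q_{ab}\qquad\text{and}\qquad\pi_v((q_{ab},q_*])\leq n^{-\alpha}\ .$$
\end{lem}
\begin{proof}
Let $1=a_1<a_2<\cdots$ be the strict record times of $(Y_i)$. Put $R_j=Y_{a_j}$ and $\eps_j=\zeta((R_j,q_*])$. By (U1) the $R_j$ are the strict records of an iid sequence. There are thus infinitely many, and $\E[\eps_{j+1}|R_j]\leq\eps_j/2$, so that $\E\eps_j\leq2^{-j}$. Let $b_j$ be the first $i>a_j$ with $Y_i=R_j$. Let $\mathcal F_n$ be generated by the overlaps of $v,v^1,\dots,v^n$. We claim that a.s., for all large $j$,
\begin{equation}
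b_j\leq a_j^3\ ,\qquad q_{a_jb_j}=R_j\ ,\qquad\pi_v((R_j,q_*])\leq\frac{j^2}{a_{j+1}-a_j}\ .
\label{eqn:three}
\end{equation}
By Borel-Cantelli, it suffices to show that the failure probabilities are summable.

On the event $\{a_j\leq n<b_j\}$, \eqref{eqn:gg} gives $\prob(b_j=n+1|\mathcal F_n)\geq\frac1{n+1}$. Hence $\prob(b_j>n|\mathcal F_{a_j})\leq a_j/n$, and the first assertion fails with probability at most $\E a_j^{-2}\leq j^{-2}$.

On the same event, none of the other vectors among $v,v^1,\dots,v^n$ has overlap larger than $R_j$ with $v^{a_j}$. Indeed $v^i\cdot v^{a_j}>R_j$ would force $Y_i=R_j$ by ultrametricity. Applying \eqref{eqn:gg} to the replica $v^{a_j}$ gives, on this event,
$$\prob(q_{a_j,n+1}>R_j\,|\,\mathcal F_n)=\frac{\eps_j}{n+1}\leq\eps_j\,\prob(b_j=n+1\,|\,\mathcal F_n)\ .$$
Taking expectations and summing over $n$, we get $\prob(q_{a_jb_j}>R_j)\leq\E\eps_j\leq 2^{-j}$. The inequality $q_{a_jb_j}\geq R_j$ holds by ultrametricity.

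Finally, given $\mu,v,v^1,\dots,v^{a_j}$, the variable $a_{j+1}-a_j$ is geometric with mean $1/\pi_v((R_j,q_*])$. By Markov's inequality the third assertion fails with probability at most $j^{-2}$. This proves \eqref{eqn:three}.

In the scheme (U1), the number of $Z$'s used up to step $i$ is a.s. equivalent to $\log i$. Thus $\log a_j\sim l_j$, where $l_j$ is the $j$-th strict record time of $Z$. For $m\in\N$, the event $\{\max_{i\leq ml}Z_i=\max_{i\leq l}Z_i\}$ has probability at least $1/m$ by symmetry. It occurs for infinitely many $l$ with positive probability, hence a.s. by the Hewitt-Savage law. Therefore
$$\limsup_j\frac{\log a_{j+1}}{\log a_j}=\limsup_j\frac{l_{j+1}}{l_j}=\infty\quad\text{a.s.}$$
Since $j\leq a_j$, the lemma follows from \eqref{eqn:three} with $(n,a,b)=(a_j^3,a_j,b_j)$ along a subsequence.
\end{proof}

\begin{thm}
\label{thm:marginals}
Let $\mu$ satisfy \eqref{eqn:gg}. Almost surely, for all Hilbert-Schmidt operators $L$ on $\hilbert$ simultaneously, $\mu\circ L^{-1}$ is zero-dimensional. In particular this holds for all orthogonal projections of finite rank.
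\end{thm}
\begin{proof}
We may assume $\zeta(\{q_*\})=0$, as $\mu$ is otherwise pure point. By Fubini's theorem, for almost every $\mu$ we can fix distinct vectors $v^1,v^2,\dots$ in $\supp\mu$ such that the conclusion of Lemma \ref{lem:branch} holds for $\mu$-almost every $v$. The rest of the argument is deterministic.

Let $\|L\|_{HS}\leq1$, $m\in\N$ and $\alpha=2m+4$. For $a<b\leq n$ put
$$S_{nab}:=\big\{y\in\supp\mu:\ y\cdot v^a=q_{ab},\ \ \pi_y((q_{ab},q_*])\leq n^{-\alpha}\big\}\ .$$
Almost every point lies in infinitely many of these sets. By ultrametricity, the relation $y\cdot y'>q_{ab}$ splits $S_{nab}$ into classes of mass at most $n^{-\alpha}$, and points of different classes have overlap exactly $q_{ab}$. If $y_1,y_1',y_2,y_2',\dots$ all lie in different classes, the vectors $y_i-y_i'$ are therefore orthogonal, with squared norm $2(q_*-q_{ab})\leq2$. It follows that
$$\sum_i\|Ly_i-Ly_i'\|^2\leq2\ .$$

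Choose a maximal family of such pairs with $\|Ly_i-Ly_i'\|>n^{-m}$. It has at most $2n^{2m}$ members. Remove the classes that it uses, and if only one class is left remove that one too. Call the remainder $S'_{nab}$. By maximality, points of $S'_{nab}$ in different classes have images within distance $n^{-m}$. Hence
$$\diam L(S'_{nab})\leq2n^{-m}\ ,\qquad\mu(S_{nab}\setminus S'_{nab})\leq(4n^{2m}+1)\,n^{-\alpha}\leq5n^{-4}\ .$$
The second bound is summable over $(n,a,b)$, so almost every point lies in infinitely many $S'_{nab}$. The first bound gives $\sum_{n,a,b}(\diam L(S'_{nab}))^s<\infty$ for $s>3/m$. Since $m$ is arbitrary, the theorem follows.
\end{proof}

The restriction of $\mu$ to a subspace is dominated by its marginal on that subspace, so the theorem contains the singularity result of \cite{Arguin}.

Ultrametricity alone would not suffice. Take orthonormal vectors indexed by the finite words in $\pm1$, and iid fair signs $\omega_j$. The law of $v=\frac12\sum_{j\geq1}(3/4)^{j/2}e_{\omega_1\dots\omega_j}$ has ultrametric support. Let $w$ have coordinate $\tau_j2^{-j}(4/3)^{j/2}$ on $e_{\tau_1\dots\tau_j}$. Then $\|w\|<\infty$, and $w\cdot v$ is uniform on an interval.

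\subsection{The Measure and Its Cavity Fields}
A {\it cavity field} is a centered Gaussian field $\kappa$ with covariance $y\cdot y'$, independent of $\mu$. We use the version $\kappa(y)=\sum_ig_i\,y\cdot e_i$, where $(e_i)$ is an orthonormal basis and the $g_i$ are iid standard Gaussian. Write $K_d=(\kappa_1,\dots,\kappa_d)$ for $d$ independent cavity fields.

\begin{thm}
\label{thm:zeroinf}
Let $\mu$ satisfy \eqref{eqn:gg}, and put $I=\int\log\frac1{q_*-q}\,\zeta(dq)\in[0,\infty]$. The following holds almost surely, for every $d\in\N$.
\begin{enumerate}
\item[(a)] If $I=\infty$, then $\mu$ and $\mu\circ K_d^{-1}$ are zero-dimensional.
\item[(b)] If $I<\infty$, then $\mu$ is infinite-dimensional and $\mu\circ K_d^{-1}$ is absolutely continuous on $\R^d$.
\end{enumerate}
\end{thm}
\begin{proof}
If $\zeta(\{q_*\})>0$, then $I=\infty$ and $\mu$ is pure point. Assume $\zeta(\{q_*\})=0$ and use (U2). Put $r_l=\sqrt{2(q_*-Z_l)}$ and $l(r)=\min\{l:r_l\leq r\}$, which tends to infinity as $r\to0$. We have $p_{l(r)}\leq\mu(B(v,r))\leq\sum_{l\geq l(r)}p_l$. The law of large numbers for $\log U_l$ then gives
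\begin{equation}
-\log\mu(B(v,r))\sim l(r)\qquad\text{a.s. as }r\to0\ .
\label{eqn:ball}
\end{equation}

(a) By Borel-Cantelli, $\limsup_l\frac1l\log\frac1{r_l}=\infty$. Since $l(r_l)\leq l$, \eqref{eqn:ball} yields $\liminf_{r\to0}\log\mu(B(v,r))/\log r=0$. Fix $s\in(0,\frac12)$ and $j\in\N$. For almost every $v$ there is thus a largest dyadic $r\leq2^{-j}$ with $\mu(B(v,r))\geq r^s$. The corresponding balls are equal or disjoint in $\supp\mu$, so their radii satisfy $\sum r^{2s}\leq2^{-js}$. Letting $j$ vary, we get balls $B(z_i,\rho_i)$ with $\sum_i\rho_i^{2s}<\infty$ that cover almost every point infinitely often. Hence $\mu$ is zero-dimensional.

For $y\in B(z_i,\rho_i)$, the probability that $|K_d(y)-K_d(z_i)|>\sqrt{\rho_i}$ is at most $d\rho_i$, which is summable. By Borel-Cantelli and Fubini, the balls $B(K_d(z_i),\sqrt{\rho_i})$ a.s. cover $\mu\circ K_d^{-1}$-almost every point infinitely often. This measure is therefore zero-dimensional too.

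(b) Now $\frac1l\log\frac1{r_l}\to0$, so $\log\frac1r\leq\log\frac1{r_{l(r)}}=o(l(r))$. By \eqref{eqn:ball}, for each $s>0$ the sets
$$A_m=\{y:\ \mu(B(y,r))\leq m\,r^s\ \text{ for all }r>0\}$$
increase to a set of full measure. Every set $E$ satisfies $\mu(E\cap A_m)\leq m(\diam E)^s$. So $\mu$ vanishes on sets of dimension less than $s$, for every $s$.

For the last assertion we use the Fourier argument of Kaufman \cite{Kaufman}. Take $s=d+1$ and let $\nu_m$ be the image of $\mu|_{A_m}$ under $K_d$. Then
$$\E_\kappa\int_{\R^d}|\hat\nu_m(\omega)|^2d\omega=(2\pi)^{d/2}\int_{A_m}\int_{A_m}\frac{\mu(dy)\mu(dy')}{\|y-y'\|^d}<\infty\ .$$
Each $\nu_m$ thus has a density, and so does their increasing limit.
\end{proof}

In case (b), Theorem \ref{thm:marginals} is sharp in two ways. First, zero-dimensional cannot be replaced by pure point. A nondegenerate Gaussian vector $w\in\hilbert$ separates any two given points almost surely, so by Fubini the law of $w\cdot v$ under $\mu$ has no atoms for almost every $w$.

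Second, Hilbert-Schmidt cannot be replaced by compact. Choose increasing finite-rank projections $P_j$ with $\mu(\|y-P_jy\|>2^{-j})\leq2^{-j}$, and let $L=\sum_j2^{-j}P_j$. The sets $\{y:\|y-P_jy\|\leq2^{-j}\ \forall j\geq m\}$ exhaust $\mu$. On the $m$-th one,
$$\|Ly-Ly'\|\geq\sup_{j\geq m}2^{-j}\big(\|y-y'\|-2^{1-j}\big)\geq C_m^{-1}\|y-y'\|^2\ .$$
So $L$ has a H\"older inverse there, and $\mu\circ L^{-1}$ is infinite-dimensional.

When $\zeta$ has a power-law edge, the masses of small balls can be computed. These are block frequencies of the Bolthausen-Sznitman coalescent at small times, for which see also \cite{Pitman99,Basdevant}.

\begin{prop}
\label{prop:power}
Let $\mu$ satisfy \eqref{eqn:gg}, and suppose \eqref{eqn:edge} holds with $k>0$. Then $\mu$ is a.s. infinite-dimensional, and almost surely
$$\lim_{r\to0}\frac{\log\sup_{z\in\hilbert}\mu(B(z,r))}{\log r}=4k\ ,\qquad\lim_{r\to0}\frac{\log\log\big(1/\mu(B(v,r))\big)}{\log(1/r)}=4k\ .$$
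\end{prop}
\begin{proof}
Clearly $I<\infty$, and $\eps=\eps(r)\sim c\,(r^2/2)^{2k}$. Fix $b\in(0,1)$. In the Poisson process of (U3), the sum of the points below $1$ has mean $1$ and variance at most $\eps$. The number of points above $w$ is Poisson with mean $\eps w^{\eps-1}/(1-\eps)$. So with probability $1-O(\eps^b)$, the total sum lies in $[\frac12,2]$ and the largest point lies in $[\eps^{1+b},\eps^{1-b}]$. On this event the largest mass $M(r)$ of a ball of radius $r$ centered in $\supp\mu$ lies in $[\frac12\eps^{1+b},2\eps^{1-b}]$. Note that $M(r)\leq\sup_z\mu(B(z,r))\leq M(2r)$.

Similarly, the variable $l(r)$ in \eqref{eqn:ball} is geometric of parameter $\eps$. It lies in $[\eps^{-1+b},\eps^{-1-b}]$ with probability at least $1-2\eps^b$. Both limits follow from Borel-Cantelli along $r=2^{-j}$, monotonicity in $r$, and $b\to0$.
\end{proof}

\section{The Dimensions that Occur on the Hypercube}
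\label{section parisi}
\subsection{The Parisi Measure}
The Parisi measure $\zeta$ of $(\xi,h)$ is the unique minimizer of the Parisi functional. We only need its first-order characterization. We write it in the variable $t=\xi'(q)$, in which the Parisi equation does not involve $\xi$. Let $T=\xi'(1)$ and $\theta=(\xi')^{-1}$. The function $\theta$ is concave, and it is analytic in a neighborhood of $(0,T]$.

Let $\gamma$ be the distribution function of a probability measure on $[0,t_*]$, and put $\eta=1-\gamma$. Let $u(t,y)$ and $X$ solve
\begin{gather*}
\partial_tu+\tfrac12\big(u_2+\gamma u_1^2\big)=0\ ,\qquad u(t,y)=\log\cosh y-t/2\quad\text{for }t\geq t_*\ ,\\
dX_t=\gamma(t)\,u_1(t,X_t)\,dt+dW_t\ ,\qquad X_0=h\ ,
\end{gather*}
where $u_j=\partial_y^ju$ and $W$ is a Brownian motion. For a polynomial $P$ in $u_1,u_2,\dots$, let $[P](t)$ be its expectation at $(t,X_t)$.

The functions $u_j$, $j\geq1$, are bounded and continuous \cite[Theorem 4]{JT1}. Moreover $u_2>0$, and each $u_j$ converges uniformly when $\gamma$ converges in $L^1$ with $t_*$ bounded \cite[Propositions 1 and 2]{AC}. Together with Gronwall's lemma for $X$, this gives the following fact.

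\begin{enumerate}
\item[(C)] For $t$ and $t_*$ in a fixed compact interval, $[P](t)$ is jointly continuous in $t$ and $\gamma\in L^1$. By compactness it is uniformly continuous and bounded.
\end{enumerate}

For a step function $\gamma$, It\^o's formula gives
$$du_j=u_{j+1}\,dW-\frac\gamma2\sum_{i=1}^{j-1}\binom ji u_{i+1}u_{j-i+1}\,dt$$
along $X$. Hence there are linear maps $\mathcal L,\mathcal N$ on polynomials, independent of $\gamma$, such that
\begin{equation}
[P]'=[\mathcal LP]+\eta\,[\mathcal NP]\ ,
\label{eqn:ito}
\end{equation}
as in \cite[Lemma 2]{AC}. By (C), the integrated form of \eqref{eqn:ito} extends to every $\gamma$. In particular $[P]$ is Lipschitz, it is smooth on intervals where $\eta$ is constant, and its $j$-th derivative on $[t_*,\infty)$ is $[\mathcal L^jP]$.

Put $Q=[u_1^2]$ and $D=Q-\theta$. The same computation gives $Q'=[u_2^2]$ and, almost everywhere,
\begin{equation}
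D''=R+\eta V\ ,\qquad R:=[u_3^2-2u_2^3]-\theta''\ ,\qquad V:=2[u_2^3]>0\ .
\label{eqn:D}
\end{equation}

\begin{thm}[Jagannath-Tobasco {\cite[Proposition 1.1]{JT2}}, Chen \cite{Chen}]
\label{thm:JT}
Let $t_*\leq T$. Then $\gamma\circ\xi'$ is the distribution function of the Parisi measure if and only if every point of $\supp d\gamma$ maximizes $F(t)=\int_0^tD$ on $[0,T]$. In that case $D=0$ and $D'\leq0$ at every nonzero point of $\supp d\gamma$.
\end{thm}

We also need a formula for $Q$ beyond $t_*$. There $X$ has drift $\tanh$, so it is the Doob transform of Brownian motion by $e^{-t/2}\cosh y$. With $g$ an independent standard Gaussian, we get $1-Q(t_*+z)=e^{-z/2}\,\E[\sech(X_{t_*}+\sqrt z g)\sech X_{t_*}]$. Since $\sech y=\int_0^\infty\cos(\omega y)\sech(\pi\omega/2)\,d\omega$, this reads
\begin{equation}
1-Q(t_*+z)=\int_0^\infty e^{-z(1+\omega^2)/2}\,\sech\Big(\frac{\pi\omega}2\Big)\,\E\Big[\frac{\cos\omega X_{t_*}}{\cosh X_{t_*}}\Big]\,d\omega\ ,\qquad z\geq0\ .
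\label{eqn:fourier}
\end{equation}

\subsection{The Edge Exponent Is an Even Integer}
The first lemma shows that $D$ vanishes to finite order on the right of $t_*$. The second transfers this information to the left.

\begin{lem}
\label{lem:flat}
If $0<t_*<T$, the right derivatives $D^{(j)}(t_*+)$, $j\geq0$, are not all zero.
\end{lem}
\begin{proof}
By \eqref{eqn:fourier} and the analyticity of $\theta$, the function $\Delta(z)=D(t_*+z)$ extends to a half-disc $\{|z|\leq\rho,\ \mathrm{Re}\,z\geq0\}$. It is holomorphic inside and smooth up to the boundary, and $|\Delta^{(j)}|\leq C^{j+1}(2j)!$ for all $j$. Suppose all derivatives vanish at $0$. Taylor's formula gives $|\Delta(z)|\leq C(2Cj|z|)^j$ for every $j$. The choice $j=\lfloor1/(2eC|z|)\rfloor$ yields $|\Delta(z)|\leq C'e^{-c/|z|}$.

The function $f(w)=\Delta(1/(w+2/\rho))$ is then holomorphic on $\mathrm{Re}\,w\geq0$, with $|f(w)|\leq C'e^{-c|w|}$. A nonzero bounded holomorphic function on the half-plane has $\int\log|f(iy)|\,(1+y^2)^{-1}dy>-\infty$. Hence $f=0$, and $D=0$ on $[t_*,T]$ by analyticity. But $D(T)=\E\tanh^2X_T-1<0$.
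\end{proof}

\begin{lem}
\label{lem:taylor}
Let $n\geq1$. Suppose that $R^{(j)}(t_*+)=0$ for $j<n$, and write $R^{(n)}(t_*+)=-n!\,\lambda$. Then for $t=t_*-s\in(0,t_*)$,
$$R(t)=-\lambda(-s)^n+O\big(s^{n+1}+s\,\eta(t)\big)\ ,\qquad R'(t)=-n\lambda(-s)^{n-1}+O\big(s^n+\eta(t)\big)\ ,$$
the second at continuity points of $\eta$. The constants depend only on $n$, $h$, a bound on $t_*$ and a bound on the $C^{n+3}$ norm of $\theta$ on $[t,t_*]$.
\end{lem}
\begin{proof}
Since $\eta$ is nonincreasing, \eqref{eqn:ito} and (C) give $[P](t)=[P](t_*)-\int_t^{t_*}[\mathcal LP]+O(s\eta(t))$. By induction on $m\geq 0$, for every $P$,
$$[P](t)=\sum_{j=0}^m[\mathcal L^jP](t_*)\frac{(-s)^j}{j!}+O\big(s^{m+1}+s\,\eta(t)\big)\ .$$
The coefficients $[\mathcal L^jP](t_*)$ are the right derivatives of $[P]$ at $t_*$. For the first estimate, take $P=u_3^2-2u_2^3$ and $m=n$, and subtract the Taylor expansion of $\theta''$. For the second, write $R'=[\mathcal LP]-\theta'''+O(\eta)$ and expand to order $n-1$.
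\end{proof}

\begin{thm}
\label{thm:even}
For every mixture $\xi$ and every $h\geq0$, there are an integer $k\geq0$ and a constant $c>0$ such that the Parisi measure satisfies $\zeta([q_*-\eps,q_*])\sim c\,\eps^{2k}$ as $\eps\to0$.
\end{thm}
\begin{proof}
An atom at $q_*$ is the case $k=0$, so assume there is none. Let $\gamma$ correspond to $\zeta$ and let $t_*=\xi'(q_*)$. Then $t_*>0$ is an accumulation point of $\supp d\gamma$, and $0<\eta(t)\to0$ as $t\uparrow t_*$. Since $D$ vanishes on the support, $D(t_*)=D'(t_*)=0$. Also $t_*<T$, because $D(T)<0$. If $R(t_*)\neq0$, then \eqref{eqn:D} would make $D$ strictly convex or strictly concave near $t_*$, with at most two zeros there. So $R(t_*)=0$.

By Lemma \ref{lem:flat}, the hypothesis of Lemma \ref{lem:taylor} holds for some $n\geq1$ with $\lambda\neq0$. Just to the right of $t_*$, the function $D$ has the sign of $-\lambda$. Since $t_*$ maximizes $F$, we have $\lambda>0$.

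Let $t=t_*-s$, with $s>0$ small, be any point at which $R+\eta V=0$. Lemma \ref{lem:taylor} gives $\eta(t)\,(V(t_*)+O(s))=\lambda(-s)^n+O(s^{n+1})$. Since $\eta(t)>0$, we conclude that
\begin{equation}
n\text{ is even}\qquad\text{and}\qquad\eta(t)=\frac{\lambda}{V(t_*)}\,s^n\,(1+O(s))\ .
\label{eqn:contact}
\end{equation}

We now show that every $t<t_*$ close to $t_*$ is such a point. Suppose that $(a,b)$ is a gap of the support, with both endpoints in the support and close to $t_*$. On the gap $\eta$ is constant and $D$ is smooth. At a zero of $D''$ in $(a,b)$, \eqref{eqn:contact} applies, and Lemma \ref{lem:taylor} gives
$$D'''=R'+\eta V'=n\lambda s^{n-1}+O(s^n)>0\ .$$
So $D''$ has at most one zero in the gap, and there it passes from negative to positive. It follows that $D'<\max\{D'(a),D'(b)\}\leq0$ on $(a,b)$. This contradicts $D(a)=D(b)=0$.

The support thus contains an interval ending at $t_*$, on which $D=0$. There $R+\eta V$ vanishes almost everywhere, hence everywhere by right-continuity. So \eqref{eqn:contact} holds for all small $s$. Since $\xi''(q_*)>0$, the theorem follows with $k=n/2$.
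\end{proof}

\subsection{Examples}
We first build a replica symmetric model at which $D$ vanishes to a prescribed order. We then unfold it into a model with full replica symmetry breaking on a short interval. Tuning coefficients to obtain a tangency of high order is familiar from the higher-order singularities of mode-coupling theory \cite{GS}. Interactions of large degree, which act only near $q=1$, were used by Aronow and Lopatto \cite{AL} to produce any finite number of steps of symmetry breaking.

Take $\gamma_0=1_{[h,\infty)}$. Then $X_h$ is Gaussian with mean and variance $h$, as on the Nishimori line, and $\E f(X_h)=e^{-h/2}\,\E[(f\cosh)(\sqrt hg)]$ for even $f$. By \eqref{eqn:fourier}, the function $Q$ associated with $\gamma_0$ is equal on $[h,\infty)$ to
\begin{equation}
\psi(t):=1-\int_0^\infty e^{-t(1+\omega^2)/2}\sech(\pi\omega/2)\,d\omega\ .
\label{eqn:psi}
\end{equation}

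\begin{lem}
\label{lem:base}
Let $n\in\N$. For all large $h$ there is a polynomial mixture $\xi_0$, with at least $n+2$ positive coefficients, such that $D_0:=\psi-(\xi_0')^{-1}$ is negative on $(h,\infty)$ and has a zero of order exactly $n+2$ at $h$.
\end{lem}
\begin{proof}
Since $\xi_0''>0$ on $(0,\infty)$, it is enough that $G(z):=h+z-\xi_0'(\psi(h+z))$ be positive for $z>0$ and have a zero of order exactly $n+2$ at $0$. We first solve a limiting problem.

Let $\ell_i>0$ and $\tilde w_i>0$, $1\leq i\leq n+2$, be the nodes and weights of Gauss-Laguerre quadrature. The sum $\sum_i\tilde w_i\ell_i^j$ equals $j!$ for $j\leq2n+3$. It is at most $j!$ for all $j$, because the quadrature error is nonnegative for functions whose derivative of order $2n+4$ is nonnegative. Put $w_i=\tilde w_i-\tau/\prod_{i'\neq i}(\ell_i-\ell_{i'})$, with $\tau>0$ so small that all $w_i>0$. This subtracts a multiple of a divided difference of order $n+1$, which is zero on $\ell^j$ for $j\leq n$ and positive for $j>n$. So $m_j:=\sum_iw_i\ell_i^j$ equals $j!$ for $j\leq n$ and is less than $j!$ for $j>n$. With $b_i=2w_i/\ell_i$ and $y=y(z)=1-e^{-z/2}$, we get
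$$G_\infty(z):=z-\sum_ib_i\big(e^{\ell_iy}-1\big)=2\sum_{j>n}\Big(1-\frac{m_j}{j!}\Big)\frac{y^{j+1}}{j+1}\ .$$
This function is strictly increasing on $[0,\infty)$ and has a zero of order exactly $n+2$ at $0$.

For finite $h$ put $q_0=\psi(h)$, $p_i=\lceil\ell_i/(1-q_0)\rceil$, and
$$\xi_0'(q)=h\,\frac q{q_0}+\sum_ib_i'\Big(\Big(\frac q{q_0}\Big)^{p_i}-\frac q{q_0}\Big)\ ,$$
with $b_i'$ to be chosen. Writing $r(z)=\psi(h+z)/q_0$, we have
$$G(z)=z-h\,(r-1)-\sum_ib_i'\,(r^{p_i}-r)\ ,\qquad G(0)=0\ .$$
By \eqref{eqn:psi}, $1-q_0\leq e^{-h/2}$ and $r=1+\frac{1-q_0}{q_0}y_h$, where $y_h(z)=1-\int e^{-z(1+\omega^2)/2}\nu_h(d\omega)$. Here $\nu_h$ is the probability measure on $[0,\infty)$ with density proportional to $e^{-h\omega^2/2}\sech(\pi\omega/2)$. Its moments of positive order tend to $0$ as $h\to\infty$. Hence
$$y_h\to y\ ,\qquad h\,(r-1)\to0\ ,\qquad r^{p_i}\to e^{\ell_iy}\ ,$$
uniformly on $z\geq0$ together with each derivative.

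Set $b'_{n+2}=b_{n+2}$. The conditions $G^{(j)}(0)=0$, $1\leq j\leq n+1$, form a linear system in $b_1',\dots,b'_{n+1}$. It converges to the corresponding system for $G_\infty$, whose matrix is the product of an invertible triangular matrix and the invertible matrix $(\ell_i^j)_{1\leq j,i\leq n+1}$. For large $h$ it thus has a solution, and $b_i'\to b_i$. The $n+3$ coefficients of $\xi_0$ are then positive, and $G-G_\infty\to0$ uniformly with each derivative.

Choose $\rho>0$ with $G_\infty^{(n+2)}>0$ on $[0,\rho]$. For large $h$ the same holds for $G$, so its zero has order exactly $n+2$ and $G>0$ on $(0,\rho]$. On $[\rho,\infty)$ we have $G\geq G_\infty(\rho)-o(1)>0$.
\end{proof}

\begin{thm}
\label{thm:examples}
For every integer $k\geq1$ and every sufficiently large $h$, there is a generic mixture whose Parisi measure satisfies $\zeta([q_*-\eps,q_*])\sim c\,\eps^{2k}$ for some $c>0$.
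\end{thm}
\begin{proof}
Let $n=2k$, and fix $h$ and $\xi_0$ as in Lemma \ref{lem:base}. Write $D_0^{(n+2)}(h)=-n!\,\lambda_0$, so that $\lambda_0>0$. Let $V_0>0$ be the value of $V(h)$ for $\gamma_0$. For small $\delta>0$ put $t_*=h+\delta$. Let $\mathcal K_\delta$ be the set of nonincreasing right-continuous functions $\eta$ such that
$$\eta=1\ \text{ on }[0,h)\ ,\qquad0\leq\eta(t)\leq\frac{2\lambda_0}{V_0}(t_*-t)^n\ \text{ on }[h,t_*]\ ,\qquad\eta=0\ \text{ on }[t_*,\infty)\ .$$
This is a nonempty compact convex subset of $L^1$. We obtain $\eta$ and the mixture together, from a fixed point in $\mathcal K_\delta$. All estimates below are uniform in $\eta\in\mathcal K_\delta$, and $o(1)$ refers to $\delta\to0$.

{\it Choice of the mixture.} Let $\mathcal P$ be a set of $n+2$ exponents with positive coefficient in $\xi_0$. For $a\in\R^{\mathcal P}$ put
$$\xi_{a,\delta}(q)=\xi_0(q)+\sum_{p\in\mathcal P}a_pq^p+\delta\,(e^q-1-q)\ .$$
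This mixture is generic when $a$ is small and $\delta>0$. With $\theta=(\xi'_{a,\delta})^{-1}$, the map
$$\Psi(a,\delta)=\big(\theta(h),\ \theta'(h),\ \theta''(t_*),\ \dots,\ \theta^{(n+1)}(t_*)\big)\in\R^{n+2}$$
is smooth near $(0,0)$. We have $\partial_{a_p}\theta=-p\,\theta^{p-1}\theta'$. So if $a$ is in the kernel of $\partial_a\Psi(0,0)$, the polynomial $\sum_pp\,a_pq^{p-1}$ has a root of multiplicity at least $n+2$ at $\psi(h)>0$. It has at most $n+2$ terms, and Descartes' rule of signs forces $a=0$. Thus $\partial_a\Psi(0,0)$ is invertible.

For $\eta\in\mathcal K_\delta$, consider the vector
$$J(\eta)=\big(Q(h),\ Q'(h),\ Q''(t_*+),\ \dots,\ Q^{(n+1)}(t_*+)\big)\ .$$
It does not involve the mixture, and its entries have the form $[P](h)$ or $[P](t_*)$. By (C) it is continuous in $\eta$, and by Lemma \ref{lem:base} it equals $(\psi^{(j)}(h))_{0\leq j\leq n+1}+o(1)=\Psi(0,0)+o(1)$. The implicit function theorem gives $a=a(\eta)=o(1)$, continuous in $\eta$, with $\Psi(a,\delta)=J(\eta)$. For the mixture $\xi=\xi_{a(\eta),\delta}$ this means
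\begin{equation}
D(h)=D'(h)=0\ ,\qquad R^{(j)}(t_*+)=0\quad(0\leq j<n)\ .
\label{eqn:tuned}
\end{equation}
Moreover $R^{(n)}(t_*+)=-n!\,(\lambda_0+o(1))$ by (C).

{\it The fixed point.} Define $\tilde\eta=-R/V$ on $[h,t_*]$ and $\tilde\eta=\eta$ elsewhere. On $[h,t_*]$, with $s=t_*-t$, we have $\eta=O(s^n)$, $V=V_0+o(1)$ and $V'=O(1)$. Since $n$ is even, Lemma \ref{lem:taylor} gives
\begin{equation}
\tilde\eta(t)=\Big(\frac{\lambda_0}{V_0}+o(1)\Big)s^n\ ,\qquad\tilde\eta'(t)=-\Big(\frac{n\lambda_0}{V_0}+o(1)\Big)s^{n-1}\quad\text{a.e.}
\label{eqn:image}
\end{equation}
The function $\tilde\eta$ is Lipschitz on $[h,t_*]$, so it is decreasing there and belongs to $\mathcal K_\delta$ when $\delta$ is small. The map $\eta\mapsto\tilde\eta$ is continuous by (C). By Schauder's theorem it has a fixed point. From now on $\eta$ is this fixed point and $\xi=\xi_{a(\eta),\delta}$.

{\it Optimality.} On $[h,t_*]$ we have $D''=R+\eta V=0$, so $D=0$ by \eqref{eqn:tuned}. On $(0,h)$ we have $\eta=1$, so $D''=[u_3^2]-\theta''\geq0$. With \eqref{eqn:tuned} this gives $D\geq0$ on $[0,h]$.

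At $t_*$, the right derivatives of $D$ up to order $n+1$ vanish. Put $T_1=\xi_0'(1)+1$, so that $t_*<T<T_1$ for small $\delta$. By (C), $D-D_0=o(1)$ in $C^{n+2}([t_*,T_1])$. Fix $\rho\in(0,1)$, independent of $\delta$, with $D_0^{(n+2)}<0$ on $[h,h+\rho]$. For small $\delta$, Taylor's formula gives $D<0$ on $(t_*,h+\rho]$. Since $D_0<0$ on $[h+\rho,T_1]$, we also have $D<0$ there.

Therefore $F$ is maximal on $[h,t_*]=\supp d\gamma$. By Theorem \ref{thm:JT}, $\gamma\circ\xi'$ is the distribution function of the Parisi measure. By \eqref{eqn:image}, its exponent in Theorem \ref{thm:even} is $n=2k$.
\end{proof}

\subsection{Dimension of the Limiting Gibbs Measure}
For a generic mixture, the Gibbs measures \eqref{eqn:gibbs} converge in $\mathcal M$. The limit satisfies \eqref{eqn:gg}, and its overlap law is the Parisi measure. This is due to Panchenko, see \cite[Section 3.7]{Pbook} and \cite{Pgg}; the external field plays no role in the argument.

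\begin{cor}
\label{cor:main}
Let $\mu$ be the infinite-volume Gibbs measure of a generic mixed $p$-spin model with field $h\geq0$. There is a non-random integer $k\geq0$ such that almost surely
$$\sup_{z\in\hilbert}\mu(B(z,r))=r^{4k+o(1)}\qquad(r\to0)\ .$$
If $k=0$, then $\mu$ is a.s. pure point. If $k\geq1$, then almost surely:
\begin{enumerate}
\item[(i)] $\mu$ is infinite-dimensional, and $\mu(B(v,r))=\exp(-r^{-4k+o(1)})$ for $\mu$-almost every $v$;
\item[(ii)] any finite number of independent cavity fields have a joint density under $\mu$;
\item[(iii)] every finite-dimensional marginal of $\mu$ is zero-dimensional.
\end{enumerate}
Every integer $k\geq0$ occurs for some generic mixture and some field.
\end{cor}
\begin{proof}
Take $k$ from Theorem \ref{thm:even}. If $k=0$, then $\zeta$ has an atom at $q_*$, so $\mu$ is pure point and the supremum stays bounded below. If $k\geq1$, apply Proposition \ref{prop:power} and Theorems \ref{thm:zeroinf} and \ref{thm:marginals}. The value $k=0$ occurs for $h=0$ at high temperature, where $\zeta=\delta_0$. The other values occur by Theorem \ref{thm:examples}.
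\end{proof}

\end{document}
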